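# Short Paths at High Rates in Unit-Disk Networks: The Price of Distinct Delay Targets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much throughput a unit-disk wireless network loses when every flow must have both a short path and a high rate. Pei, Parthasarathy, Srinivasan and Vullikanti reduce delay-constrained throughput maximization to this routing problem, and lose a factor $O(\log\Delta_m/\log\log\Delta_m)$, where $\Delta_m$ is the largest delay target. We show that the loss is governed by the number of different targets. Suppose the targets take the values $\Delta_1,\dots,\Delta_g$, and flows with target $\Delta_j$ must have $O(\Delta_j)$ hops and rate $\Omega(1/K_j)$. Under constant-hop interference, the worst-case loss is then $\Theta(1+\sum_j 1/K_j)$. The upper bound rests on a constant-factor approximation for disjoint paths with a common length bound in planar graphs, with congestion 2 and constant stretch. The lower bound shows that with $g$ different length bounds the planar integrality gap is $\Theta(g)$, for every fixed congestion of at least 2 and every sufficiently large fixed stretch.**

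***Index Terms*—Approximation Algorithms, Disjoint Paths, End-to-end Delay, Planar Graphs, Random Access.**

## I. Introduction

In the *Delay-constrained Throughput Maximization* (DCTM) problem, each session $c$ of a multi-hop wireless network has a delay target $\Delta(c)$, and we seek the largest total rate that respects the targets. Pei et al. [1] approach DCTM with a very simple scheduler, in which each link serves each flow with a fixed probability roughly proportional to the flow's rate. A thin flow is served rarely, and is slow even when its path is short. The routing must therefore consist of *short paths at high rates*. In unit-disk networks, [1] obtains such a routing from the Lovász Local Lemma. Both its flow rates and its share of the optimal throughput are $\Omega(\log\log\Delta_m/\log\Delta_m)$, where $\Delta_m=\max_c\Delta(c)$.

We ask whether short paths at high rates must cost any throughput, and if so, what determines the cost. There is reason to expect a constant loss: unit-disk networks are nearly planar, and without length bounds, planar flows can be rounded with constant loss [2], [3]. We find that this expectation is right when the sessions share one target, however large. It is wrong in general, because each additional target can add a constant to the loss.

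Let $\Delta_1<\dots<\Delta_g$ be the distinct targets, and call the sessions with target $\Delta_j$ *class $j$*. Given numbers $K_j\ge1$, put

$$\sigma=\sum_{j=1}^g \frac1{K_j}.$$

Our contributions are the following.

1. *A lower bound.* For every stretch $\beta$, there is a unit-disk instance in which any routing whose class-$j$ flows have at most $\beta\Delta_j$ hops and rate at least $1/K_j$ achieves only an $O(1/(1+\sigma))$ fraction of the optimum (Theorem 1). The construction is planar. It shows that the constant integrality gap of planar disjoint paths with constant congestion does not survive individual length bounds (Corollary 1).

2. *A matching algorithm.* In every unit-disk instance, we find a routing with an $\Omega(1/(1+\sigma))$ fraction of the optimum whose class-$j$ flows have $O(\Delta_j)$ hops and rate $\Theta(1/K_j)$ (Theorem 3). The main step rounds a planar fractional flow with a common length bound to paths of congestion 2, losing only constant factors in value and length (Theorem 4). To our knowledge, no constant-factor result with constant congestion and stretch was known for this problem.

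3. *The trade-off achievable by the scheduler of [1].* For arrivals whose second moment is at most a constant times their mean, the delay of a flow under this scheduler is $\Theta(\text{hops}/\text{rate})$ (Theorem 2). With $g$ classes and delays allowed to exceed their targets by a factor $O(K)$, where $K\le g$, its worst-case share of the optimum is therefore $\Theta(K/g)$. Its throughput loss times its delay factor is $\Omega(\sqrt{\log\Delta_m/\log\log\Delta_m})$ in the worst case, however the routing is chosen (Corollary 3).

The lower bounds need no complexity assumption. They concern high-rate routings and the scheduler of [1], and do not limit DCTM under other schedulers. Our constants are large, and we have not tried to optimize them.

**Organization.** Section II reviews earlier work, and Section III fixes the model. Section IV proves the lower bound, and Section V the delay estimate. Section VI gives the algorithm. Section VII applies the results to random access, and Section VIII lists open problems.

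## II. Related Work

**Wireless networks:** Table I compares our routing guarantees with those of [1]. For fixed routes, Jagabathula and Shah [13] obtain delay linear in the hop count with a more elaborate scheduler, and Huang, Lin and Wang [14] obtain order-optimal per-flow delay by combining scheduling with congestion control. Neither work chooses routes. Our delay estimate is an application of the moment-generating-function method for tandem queues, as in Fidler [15].

TABLE I: Routings with short paths and high rates in unit-disk networks.

| Result | Targets | Hops | Rate per flow | Share of optimum |
|---|---|---|---|---|
| [1] | any | $2\Delta(c)$ | $\Omega(\frac{\log\log\Delta_m}{\log\Delta_m})$ | $\Omega(\frac{\log\log\Delta_m}{\log\Delta_m})$ |
| Ours | one | $O(\Delta(c))$ | $\Omega(1)$ | $\Omega(1)$ |
| Ours | $g$ | $O(\Delta(c))$ | $\Omega(1/K)$, $K\le g$ | $\Omega(K/g)$, tight |
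| Ours | any | $O(\Delta(c))$ | $\Omega(1/K)$, $K\le\log\Delta_m$ | $\Omega(K/\log\Delta_m)$ |

**Disjoint paths without length bounds:** In planar graphs, the flow relaxation has gap $\Omega(\sqrt n)$ at congestion 1 [5]. Chekuri, Khanna and Shepherd [3] showed that the gap is constant at congestion 4, and Séguin-Charbonneau and Shepherd [2] reduced the congestion to 2. These are the closest results to Theorem 4, which uses [2] as a black box. They give no control over path lengths. In general graphs, the gap is unbounded at every constant congestion [6].

**Length bounds and priorities:** Length-bounded flows and disjoint paths in general graphs are studied in [7]–[9]. Recent work on planar length-constrained network design [10], [11] obtains polylogarithmic approximations, with constant length slack in [11]; those problems have no capacities. Our lower bound uses lengths to imitate the *priority flows* of Shepherd and Vetta [12], in which demands have access to nested subgraphs. They prove planar hardness for priority flows without congestion, whereas our construction must withstand any constant congestion.

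**Techniques:** Our rounding borrows three ideas. Grouping terminals along a tree comes from [3], [4]. Following a path only until a random sample is likely to have met it is in the spirit of Clarkson and Shor [20]. Controlling all cuts of a planar graph through distances in its dual appears in the work of Oveis Gharan and Saberi on thin trees [19].

## III. Network Model and Scheduling

### A. Network Model

We use the unit-disk model of [1]. Nodes are points in the plane, and nodes at distance at most 1 are joined by a unit-capacity link in each direction. Two links interfere if an end of one is within $h$ hops of an end of the other, for a constant $h\ge1$. The links that interfere with $l$ form the set $\mathcal I(l)$.

A *flow* $f$ of session $c$ is a simple path from its source to its destination, with $|f|$ hops and a rate $\lambda(f)>0$. A *routing* is a finite collection of flows, and its *throughput* is their total rate. Fix $\epsilon\in(0,1)$. A routing is *admissible* if it satisfies the stability condition of [1]:

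$$\sum_{l'\in\mathcal I(l)\cup\{l\}}\ \sum_{f\ni l'}\lambda(f)\le\frac{1-\epsilon}{\mathrm e}\qquad\text{for every link } l. \tag{1}$$

Time is slotted, and queues start empty. The arrivals $A_f(t)$ are i.i.d. over time and independent across flows, with mean $\lambda(f)$ and $\mathbb E A_f(t)^2\le a\lambda(f)$ for a constant $a$. Bernoulli and Poisson arrivals qualify. For flows of constant rate, this is the moment assumption of [1]. Hidden constants depend only on $h$, $\epsilon$ and $a$.

### B. Problem Definition

Average delay is defined from the time-average backlog by Little's law. Let $OPT$ be the largest throughput attainable, with any routes and any scheduler, while each session $c$ has average delay at most $\Delta(c)$. A $(\beta_1,\beta_2)$-approximation, where $\beta_1\le1\le\beta_2$, has throughput at least $\beta_1 OPT$ and average delays at most $\beta_2\Delta(c)$.

### C. Random-access Scheduling

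Let $x(l)=\sum_{f\ni l}\lambda(f)/(1-\epsilon)$. In the scheduler of [1], each link keeps one queue per flow. A backlogged link $l$ attempts a transmission with probability $p_l=1-\exp(-\mathrm e\,x(l))$, and devotes it to flow $f$ with probability $\lambda(f)/\sum_{f'\ni l}\lambda(f')$. The attempt succeeds if no link of $\mathcal I(l)$ attempts in the same slot.

### D. Known Results

Consider an undirected multigraph with a list of terminal pairs. A *fractional solution* assigns weights to paths joining the pairs, so that each edge and each pair has total weight at most 1. Its *value* is the total weight. A *multicut* is an edge set whose removal disconnects every pair.

*Fact 1 ([1, Section VI, Steps 1–2]):* One can compute in polynomial time an admissible routing of throughput $\Omega(OPT)$ in which each flow of session $c$ has at most $2\Delta(c)$ hops.

*Fact 2 ([2]):* Given a fractional solution of value $F$ in a planar multigraph, one can route $\Omega(F)$ of the pairs in polynomial time, using each edge at most twice.

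*Fact 3 ([16], [17]):* Given a planar multigraph with edge lengths $z_e\ge0$ and a number $d>0$, one can sample in polynomial time a partition of the vertices with two properties. Vertices in the same part are within distance $d$ in the graph. Each edge $e$ joins different parts with probability $O(z_e/d)$.

*Fact 4 ([18]):* In a planar multigraph with unit capacities, the maximum total multicommodity flow is at least a constant times the size of a minimum multicut.

## IV. Distinct Targets Force a Loss

*Theorem 1:* Let $g\ge2$ and $\beta,K_1,\dots,K_g\ge1$. There is a unit-disk instance with $g$ classes and $\log\Delta_m=O(g^2\log g+g\log\beta)$ such that:

(i) every path of a class-$j$ session has $\Omega(\Delta_j)$ hops;

(ii) every admissible routing whose class-$j$ flows have at most $\beta\Delta_j$ hops and rate at least $1/K_j$, for all $j$, has throughput $O(OPT/(1+\sigma))$.

We build a planar graph around one long path, the *spine*. Each class is a bundle of lanes that winds back and forth across the spine, and can cross it only by running along it for a while. Each bundle is much wider and much longer than the earlier ones. A class thus cannot avoid the spine through earlier bundles, which lack capacity, or through later ones, which are too long. As a result, flows of all the classes served in a region meet on a single edge.

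### A. The Planar Construction

Let $b\ge1$ be an integer, later set to $\Theta(\beta)$. Define

$$\rho=8g^2,\qquad \omega_j=\lceil g/K_j\rceil\le g,\qquad M_j=g\,\omega_j\rho^j,\qquad \Lambda=24b\rho^{3g}.$$

Initially the spine is a horizontal path with $\rho^g$ edges, the *0-segments*. Partition it into *$j$-blocks* of $\rho^j$ consecutive 0-segments, for each $j=0,\dots,g$. Segments and blocks keep their names when subdivided. For $j=1,\dots,g$, perform the following *stage $j$*.

(1) **Subdivision.** Insert $2M_j$ vertices into each $(j-1)$-segment, dividing it into $2M_j+1$ *$j$-segments*. From left to right, the new vertices are alternately *entries* and *exits*, beginning with an entry.

(2) **Arcs.** The $(j-1)$-segments of a $j$-block are its *walls*. Let $T_j$ be the number of walls per $j$-block. For consecutive walls $w,w'$ of a $j$-block and $1\le i\le M_j$, add an *arc* from the $i$th exit of $w$, counted from the right, to the $i$th entry of $w'$, counted from the left.

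(3) **Lanes.** Start at an entry of the first wall, follow the spine to the next exit on the right, take its arc, and continue in this way to an exit of the last wall. This gives $M_j$ disjoint *lanes* per $j$-block. Arcs reverse the order of the lanes, so consecutive lanes stay consecutive.

(4) **Sessions.** Divide the lanes of each $j$-block into $\omega_j\rho^j$ groups of $g$ consecutive lanes. Each group is a class-$j$ session. Its *source gadget* is a new path $s,u_1,\dots,u_g$, where $s$ is the source and $u_i$ is joined by a *feeder* edge to the start of the group's $i$th lane. Attach a destination gadget to the other ends in the same way, and extend the lanes to the two terminals.

Call the resulting graph $\Gamma$, and let $N$ be its number of spine edges. With $\alpha_j=N\Lambda^j$, give stage-$j$ arcs length $\alpha_j$ and stage-$j$ feeders length $T_j\alpha_j$. All other edges have length 1. Put $D_j=3T_j\alpha_j$. A class-$j$ lane has length at most

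$$2T_j\alpha_j+(T_j-1)\alpha_j+N+2g\le D_j .$$

Every path of a class-$j$ session uses two stage-$j$ feeders, so its length is at least $2D_j/3$.

Each arc or feeder lies on one lane, and every other edge lies on at most $g$ lanes. Weight $1/g$ on every lane is therefore a fractional solution that routes all the sessions. Their number is

$$\rho^g\sum_j\omega_j\ \ge\ \max\{1,\sigma\}\,g\rho^g. \tag{2}$$

*Lemma 1:* $\Gamma$ is planar and has maximum degree 3.

*Proof:* The degree bound is immediate. Number the spine vertices from the left. We maintain a drawing in which a non-spine edge leaves an even vertex upward and an odd vertex downward. Subdivision preserves the parities of old vertices, because each edge is divided into an odd number of parts.

Draw stage $j$ in a strip around the spine, so thin that earlier edges meet it only in vertical stubs. To each old spine vertex $p$, assign the part of the strip that lies between the old neighbors of $p$, on the side opposite to the one prescribed for $p$. These regions have disjoint interiors and contain no stubs.

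The new vertices at odd distance from $p$, in the segments next to $p$, must send their edges into this region. They are the exits on the left of $p$ and the entries on its right. If $p$ is interior to a $j$-block, their edges are nested arcs. Otherwise they are attached to gadgets in consecutive groups. Both patterns can be drawn in the region without crossings. ■

### B. Bounding the Throughput

Let $w$ be a wall of a $j$-block. A *bypass* of $w$ is an arc or feeder of some stage $i<j$ that has an end in the $(i-1)$-segment containing $w$. The number of bypasses of $w$ is at most

$$\sum_{i<j}2M_i\le4g^2\rho^{j-1}=\rho^j/2. \tag{3}$$

*Lemma 2:* Let $w$ be a wall of a $j$-block $B$, and let $P$ be a path of a class-$j$ session of $B$. Then at least one of the following holds:

(a) $P$ uses a bypass of $w$;

(b) $P$ uses an arc or feeder of a stage later than $j$ that has an end in $w$;

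(c) $P$ contains a whole $j$-segment of $w$.

*Proof:* Delete the edges described in (a) and (b). Call an arc, or a gadget with its feeders, a *connector*. A stage-$i$ connector attaches to the interior of one $(i-1)$-segment, or of two consecutive ones. Suppose $i\ne j$ and the connector is still attached. Then none of these segments contains $w$ or lies in $w$, so the connector attaches entirely to the left of $w$ or entirely to its right.

Let $U$ consist of the spine up to the left end of $w$, the entries added to $w$ at stage $j$, and the connectors attached to these. Define $U'$ symmetrically, using the spine from the right end of $w$ onward and the exits. A stage-$j$ connector joins entries of $w$ only to the previous wall or to a source, and exits of $w$ only to the next wall or to a destination. Hence no connector belongs to both $U$ and $U'$.

The source of $P$ is in $U$, and its destination is in $U'$. The only remaining connections between the two sets are $j$-segments of $w$, whose interior vertices now have degree 2. A path that avoids the deleted edges must traverse one of them. ■

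*Lemma 3:* Consider flows in $\Gamma$ with total rate at most 1 on each edge. If every class-$j$ flow has length at most $bD_j$ and rate at least $1/K_j$, then the throughput is at most $3g\rho^g$.

*Proof:* For $j\ge1$, call a $j$-block *active* if its class-$j$ sessions have total rate at least $\rho^j$. Fix a chain of blocks $B_0\subset B_1\subset\dots\subset B_g$, and let $I$ be the set of $j$ for which $B_j$ is active. Call a $j$-segment of $B_j$ *loaded* if, for each $i\in I$ with $i\le j$, it is wholly contained in some class-$i$ flow.

We show by induction that at least a $\rho^{-3j}$ fraction of the $j$-segments of $B_j$ are loaded. This is trivial for $j=0$. For $j\ge1$, let $\mathcal G$ be the set of loaded $(j-1)$-segments of $B_{j-1}$. They are walls of $B_j$, and

$$|\mathcal G|\ge\rho^{-3(j-1)}T_j/\rho=\rho^{2-3j}T_j .$$

If $j\notin I$, all $j$-segments of these walls are loaded, which suffices.

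Suppose $j\in I$, and let $r\ge\rho^j$ be the total rate of the class-$j$ flows of $B_j$. Apply Lemma 2 to each such flow and each $w\in\mathcal G$.

- For each $w$, case (a) accounts for rate at most $r/2$, by (3).
- A flow uses at most $bD_j/\alpha_{j+1}=3bT_j/\Lambda$ arcs and feeders of later stages. It is thus in case (b) for at most $6bT_j/\Lambda\le|\mathcal G|/4$ walls.

The rate in case (c), summed over $w\in\mathcal G$, is therefore at least $r|\mathcal G|/4$. The flows containing any one segment have total rate at most 1. So at least $\rho^j|\mathcal G|/4$ of the $j$-segments are loaded. Since $B_j$ has $(2M_j+1)T_j\le\rho^{j+1}T_j/2$ such segments, the loaded fraction is at least $\rho^{1-3j}/2\ge\rho^{-3j}$. This completes the induction.

Taking $j=g$, some edge carries a flow of every class in $I$. Hence $\sum_{j\in I}1/K_j\le1$, and

$$\sum_{j\in I}\omega_j\le\sum_{j\in I}(g/K_j+1)\le2g .$$

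Now spread the class-$j$ rate of each $j$-block evenly over its $\rho^j$ 0-segments. Each source has degree 1, so each session has rate at most 1. An active block thus gives each of its 0-segments at most $\omega_j$, and an inactive block gives less than 1. Each 0-segment receives at most $2g+g$ in total. ■

*Corollary 1:* For all positive integers $K,b$ and $g\ge2$, there is a planar graph of maximum degree 3, with edge lengths and with pairs having $g$ different length bounds, that has the following property. All pairs can be routed fractionally within their bounds, but at most a $3K^2/g$ fraction can be routed integrally with congestion $K$ and within $b$ times their bounds.

*Proof:* Take every $K_j=K$, and give each integral path rate $1/K$. Lemma 3 allows at most $3Kg\rho^g$ paths. By (2), there are at least $g^2\rho^g/K$ pairs. ■

### C. Realization as a Wireless Network

*Proof of Theorem 1:* Let $n$ be the number of vertices of $\Gamma$, and $\ell_{\max}$ its largest edge length. By Valiant's theorem [21], a planar graph of maximum degree at most 4 has a crossing-free drawing on the integer grid with area $O(n^2)$. As in [22], we turn such a drawing into a unit-disk graph.

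Scale the drawing by an integer $q$. Every edge is now a grid path of at most $Z$ steps, where $Z=\Theta(n^2q)$, and contains a scaled grid edge of $q$ steps. Replace the middle third of one such grid edge by a square wave whose teeth have width 2, spacing 2 and height at most $q/4$. These waves stay apart from each other and from the rest of the drawing. Each can add any even number of steps up to $\Omega(q^2)$.

With a suitable $q=\Theta(n^2\ell_{\max})$, we can therefore give an edge of length $\ell$ between $Z\ell$ and $2Z\ell$ steps. Place a node at each integer point of the drawing. The resulting unit-disk graph is exactly a subdivision of $\Gamma$.

We next bound $OPT$ from below. The network has bounded degree, so its links can be colored with $\chi=O(1)$ colors such that interfering links get different colors. Activate the colors cyclically, and let each link serve its lanes in round-robin order. The $i$th link of a lane then serves it once every $\pi_i$ slots, where $\pi_i=\chi$ on arcs and feeders, and $\pi_i\le\chi g$ elsewhere.

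Give each lane arrival rate $1/(2\chi g)$, and let its source release one waiting packet every $\chi g$ slots. The arrivals per release period have mean $1/2$ and bounded variance, so the mean wait at the source is $O(g)$. A packet released at time $t$ crosses link $i$ by time $t+\pi_1+\dots+\pi_i$. Indeed, by induction, at time $t+\pi_1+\dots+\pi_{i-1}$ it has reached that link and its predecessor has left. The average delay in class $j$ is thus at most

$$O(g)+2Z\chi\bigl(D_j+g(N+2g)\bigr)\le C_1ZD_j,$$

where $C_1$ is a constant independent of $g$ and $b$.

Set $\Delta_j=C_1ZD_j$ and $b=\lceil C_1\beta\rceil$. The schedule meets all targets and gives each session rate $1/(2\chi)$. By (2), $OPT=\Omega((1+\sigma)g\rho^g)$.

Part (i) holds because class-$j$ paths in $\Gamma$ have length at least $2D_j/3$. A routing as in (ii) satisfies the hypotheses of Lemma 3, so its throughput is at most $3g\rho^g$. Finally, $N\le\rho^{g(g+2)}$, $n=O(N)$ and $\ell_{\max}\le N^2\Lambda^g$. These give the bound on $\Delta_m$. ■

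## V. Delay Under Random Access

The bound proved in [1] is $O(|f|^2/\lambda(f)^2)$. To pass between routings and delays in both directions, we need the exact order.

*Theorem 2:* For every admissible routing, the scheduler of Section III-C is stable, and each flow $f$ has average delay $\Theta(|f|/\lambda(f))$.

*Proof:* Write $L=|f|$, $\lambda=\lambda(f)$ and $\mu=\lambda/(1-\epsilon)$. By Little's law, it suffices to show that the mean backlog of $f$ is $\Theta(L)$.

(1) **Guaranteed service.** Let all links toss their coins in every slot, even when empty. Put $S_i(t)=1$ if the coins of the $i$th link $l$ of $f$ say to attempt and to serve $f$, and no coin of $\mathcal I(l)$ says to attempt. Otherwise put $S_i(t)=0$. Whenever $S_i(t)=1$ and the queue of $f$ at $l$ is nonempty, a packet departs. The vectors $(S_i(t))_i$ are independent over time. As in [1], condition (1) gives

$$\mathbb ES_i(t)\ge\frac{\mu}{x(l)}\bigl(1-\mathrm e^{-\mathrm ex(l)}\bigr)\mathrm e^{\mathrm ex(l)-1}\ge\mu .$$

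(2) **A bound on the backlog.** Write $S_i[u,t)$ and $A_f[u,t)$ for sums over the slots $u,\dots,t-1$. Let $R_i(t)$ count the departures of $f$ from link $i$ before time $t$, and let $R_0(t)=A_f[0,t)$. If $u\le t$ is the last time at which queue $i$ is empty, then

$$R_i(t)\ge R_{i-1}(u)+S_i[u,t)-1 .$$

Iterate this from $i=L$ down to $i=1$, and put $r=(1-\epsilon/2)\mu$. The backlog $R_0(t)-R_L(t)$ is at most $L+X+Y$, where

$$X=\max_{u\le t}\bigl(A_f[u,t)-r(t-u)\bigr),\qquad Y=\max_{t_0\le\dots\le t_L=t}\Bigl(r(t-t_0)-\sum_{i=1}^LS_i[t_{i-1},t_i)\Bigr).$$

Kingman's bound [23] states that a random walk whose steps have mean $-d<0$ and variance $v$ has expected maximum at most $v/(2d)$. Hence $\mathbb EX\le a/\epsilon$.

(3) **Estimating $Y$.** Divide time, backward from $t$, into frames of $\tau=\lceil1/\mu\rceil$ slots. Note that $r\tau\le2$. Let $k_i=\lfloor(t-t_i)/\tau\rfloor$ and $n_i=k_{i-1}-k_i$. The interval $[t_{i-1},t_i)$ contains $(n_i-1)^+$ whole frames whose positions are determined by $(n_1,\dots,n_L)$. Also, $t-t_0\le\tau(1+\sum_in_i)$. Thus $Y\le2(L+1)+Y'$, where $Y'$ is the maximum, over $(n_1,\dots,n_L)$, of the sum of $r-S_i(\cdot)$ over the slots of these frames.

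For $\theta=\epsilon/2$, each slot satisfies

$$\mathbb E\,\mathrm e^{\theta(r-S_i)}\le\exp\bigl(\theta r-\mu(\theta-\theta^2/2)\bigr)=\mathrm e^{-\mu\epsilon^2/8}.$$

Frames belonging to different $i$ are disjoint in time, so all terms of the sum are independent. With $\zeta=\mathrm e^{-\epsilon^2/8}$, we obtain

$$\mathbb E\,\mathrm e^{\theta Y'}\le\Bigl(\sum_{n\ge0}\zeta^{(n-1)^+}\Bigr)^L .$$

Jensen's inequality gives $\mathbb EY'=O(L)$. The expected backlog is therefore $O(L)$ at all times.

(4) **Lower bound.** By stability, packets of $f$ leave each link at long-run rate $\lambda$. A nonempty queue is served with probability at most $p_l\,\mu/x(l)\le\mathrm e\mu$. Each of the $L$ queues is therefore nonempty for at least a $(1-\epsilon)/\mathrm e$ fraction of the time. ■

## VI. Multi-commodity Flows with Short Paths and High Rates

*Theorem 3:* Given a unit-disk instance with $g$ classes and positive integers $K_1,\dots,K_g$, one can compute an admissible routing of throughput $\Omega(OPT/(1+\sigma))$ in which every class-$j$ flow has $O(\Delta_j)$ hops and rate $\Theta(1/K_j)$. The expected running time is polynomial in the input size and $\max_jK_j$.

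The main ingredient is the following rounding theorem.

*Theorem 4:* Let $\Pi=(V,E)$ be a planar multigraph with edge lengths $\ell_e\ge0$. Suppose we are given a fractional solution of value $F$ whose paths have length at most $D$. Then one can route $\Omega(F)$ of the pairs on paths of length $O(D)$, using each edge at most twice, in expected polynomial time.

Congestion 2 cannot be replaced by 1 [5]. With $g$ different length bounds, applying the theorem to the class of largest fractional value loses a factor $O(g)$, which matches Corollary 1.

Our plan is to find a subgraph $H$ of *total* length $O(DF)$ that still supports a fractional solution of value $\Omega(F)$. Any $\Omega(F)$ paths of congestion 2 in $H$ then have average length $O(D)$, however they were found. Steps 1–5 prove Theorem 4, and Steps 6–7 deduce Theorem 3.

Let $y_P$ be the weight of path $P$, and $x_e\le1$ the load of edge $e$. Write $\delta(U)$ for the set of edges leaving $U\subseteq V$. We may assume that $F$ exceeds a large constant, since otherwise one path suffices.

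(Step 1) **Tethers.** For a path $Q$, let $\kappa(Q)$ be the total weight of the paths that share an edge with $Q$. Put $W=400$, and call $P$ *light* if $\kappa(P)<W$.

Suppose light paths have total weight at least $F/2$. Repeatedly choose a light path, and discard all paths that share an edge or a pair with it. Each round discards weight less than $W+1$. We obtain $\Omega(F)$ edge-disjoint paths and are done.

Otherwise, the remaining *heavy* paths have weight more than $F/2$. The two *tethers* of a heavy path are its shortest prefix and its shortest suffix with $\kappa\ge W$. One edge adds at most 1 to $\kappa$, so every tether has $\kappa<W+1$.

(Step 2) **Anchoring and grouping.** Draw $k=\lceil F/100\rceil$ *anchor* paths independently, each equal to $P$ with probability $y_P/F$. A given tether meets no anchor with probability at most $(1-W/F)^k\le\mathrm e^{-4}<0.02$. Let $\mathcal P$ be the set of heavy paths both of whose tethers meet anchors. By Markov's inequality, with probability at least $1/2$ the weight of $\mathcal P$ is at least $0.42F$. Assume this holds.

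For each $P\in\mathcal P$ and each of its two tethers, place an item of weight $y_P$ at a vertex where the tether meets an anchor. A spanning forest of the union of the anchors has at most $k$ trees. Walk around each tree, traversing each edge twice, and collect the items into *groups*. Close a group when its weight reaches $W$ or the walk ends. Then:

- each group has weight less than $W+1$;
- there are at most $k+2F/W\le F/50$ groups;
- the items of each group lie on a subwalk, and each edge lies on at most two of these subwalks.

(Step 3) **Selecting the pairs.** Independently for each pair, select at most one of its paths in $\mathcal P$, taking $P$ with probability $y_P$. Let $S$ be the set of selected paths. Put $J=200(W+1)$. Call $P\in S$ *crowded* if more than $J$ other paths of $S$ share an edge with its tethers. Let $S'$ be the set of uncrowded paths of $S$.

A *labeling* marks each group *in*, *out* or *split*. It *exposes* $P\in\mathcal P$ unless the groups of the two items of $P$ are both marked in or both marked out. We claim that the following hold together with probability at least $1/2$:

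(A) $|S|\le2F$ and $|S'|\ge0.36F$.

(B) Every labeling that exposes weight at most $F/100$ exposes fewer than $F/16$ paths of $S$.

Chernoff's bound gives $0.4F\le|S|\le2F$ with probability $1-\mathrm e^{-\Omega(F)}$. Given that $P\in S$, the expected number of other selected paths sharing an edge with its tethers is at most $2(W+1)$. So $P$ is crowded with probability at most $1/100$. With probability at least $3/4$, at most $0.04F$ paths are crowded.

For (B), recall that a sum $X$ of independent indicators satisfies $\Pr[X\ge R]\le2^{-R}$ whenever $R\ge6\,\mathbb EX$. A union bound over the labelings shows that (B) fails with probability at most $3^{F/50}2^{-F/16}=\mathrm e^{-\Omega(F)}$. This proves the claim, and we now assume (A) and (B).

Put $z_e=1$ if $e$ lies on an anchor or on a path of $S$, and $z_e=x_e$ otherwise. Then $z\ge x$, and

$$\sum_e\ell_ez_e\le D(F+k+|S|)\le4DF. \tag{4}$$

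We identify the paths of $S'$ with their pairs. A vertex set *separates* a pair if it contains exactly one of the two terminals.

*Lemma 4:* Let $\eta=10^{-7}$. If $z(\delta(U))\le\eta F$, then $U$ separates fewer than $F/8$ pairs of $S'$.

*Proof:* At most $\eta F$ edges of $\delta(U)$ lie on anchors or on paths of $S$. Mark a group *in* if its subwalk lies in $U$, *out* if its subwalk avoids $U$, and *split* otherwise. At most $2\eta F$ groups are split.

An exposed path either has an item in a split group, or has vertices on both sides of the cut. The exposed weight is therefore at most

$$2\eta F(W+1)+x(\delta(U))\le F/100 .$$

By (B), fewer than $F/16$ paths of $S'$ are exposed.

An edge lies on tethers of at most $J+1$ paths of $S'$. Hence at most $(J+1)\eta F<F/16$ paths of $S'$ have a tether that crosses the cut. If a path is not exposed and neither of its tethers crosses the cut, then its two terminals are on the same side. ■

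(Step 4) **Rounding the capacities in the dual.** We now replace the fractional capacities $z$ by a subgraph.

*Lemma 5:* One can sample $H\subseteq E$, with $\Pr[e\in H]=O(z_e)$ for each $e$, so that the following always holds. For every $U\subseteq V$ there is a set $U'\subseteq V$ that separates exactly the same pairs of $S'$ and satisfies

$$z(\delta(U'))\le\tfrac32\,|\delta(U)\cap H| .$$

*Proof:* Fix a plane drawing of $\Pi$, and give the dual of each edge $e$ length $z_e$. Partition the faces by Fact 3 with $d=1/4$. Let $H$ consist of the edges with $z_e>1/4$ and the edges whose two faces lie in different parts. Then $\Pr[e\in H]=O(z_e)$.

We add edge sets modulo 2. Recall that an edge set has the form $\delta(U)$ exactly when it has even degree at every dual vertex.

Choose a center in each part. For each face $\phi$, let $\pi_\phi$ be a shortest dual path from $\phi$ to the center of its part, so that $z(\pi_\phi)\le1/4$. For an edge $e$ with faces $\phi$ and $\psi$, define

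$$\gamma_e=\pi_\phi+\{e\}+\pi_\psi .$$

Always $z(\gamma_e)\le3/2$.

If $e\notin H$, the two centers coincide, so $\gamma_e$ is the edge set modulo 2 of a closed dual walk. Thus $\gamma_e=\delta(U_e)$ for some $U_e$, and $z(\delta(U_e))\le3/4$. Each pair of $S'$ is joined by a path on which $z=1$. Consequently $U_e$ separates no pair of $S'$.

Since $\delta(U)$ has even degree at every face, the paths $\pi_\phi$ cancel in the sum over $\delta(U)$, and $\sum_{e\in\delta(U)}\gamma_e=\delta(U)$. Let $U'$ be the symmetric difference of $U$ and all the sets $U_e$ with $e\in\delta(U)\setminus H$. Then $U'$ separates the same pairs of $S'$ as $U$, and

$$\delta(U')=\sum_{e\in\delta(U)\cap H}\gamma_e .$$

The bound follows. ■

By (4) and Markov's inequality, $H$ has total length $O(DF)$ with probability at least $1/2$. Assume this holds.

(Step 5) **Routing inside $H$.** In the graph $(V,H)$, move the two terminals of each pair of $S'$ to two new leaves attached to their old positions. Let $X$ be a multicut for these pairs. We claim that $|X|=\Omega(F)$.

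Suppose $|X|<F/10$. By (A), at least $0.26F$ pairs keep both leaf edges, and so are disconnected in $(V,H\setminus X)$. A uniformly random union of components of this graph separates each of them with probability $1/2$. Hence some $U$ with $\delta(U)\cap H\subseteq X$ separates at least $0.13F>F/8$ pairs. Lemmas 4 and 5 now give $\frac32|X|>\eta F$, which proves the claim.

By Fact 4, these pairs admit a multicommodity flow of value $\Omega(F)$. The leaf edges limit each pair to one unit, so this flow is a fractional solution. Fact 2 then routes $\Omega(F)$ pairs in $H$ with congestion 2. Their paths have total length $O(DF)$, so at least half of them have length $O(D)$. We output those.

One run succeeds with constant probability. Its output can be checked, so we repeat until it succeeds. This proves Theorem 4. ■

(Step 6) **From unit-disk networks to planar graphs.** The next lemma is in the spirit of planar hop spanners [24]. We include a proof because we also need to control congestion.

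*Lemma 6:* For a unit-disk instance, one can construct in polynomial time a planar graph $\Pi$, with a terminal pair for each session, and two maps on paths that increase hop counts by at most a constant factor:

(i) an admissible routing maps to paths in $\Pi$ with load $O(1)$ on every edge;

(ii) weighted paths between the pairs, with load $O(1)$ on every edge of $\Pi$, map to a routing that is admissible after its rates are scaled by a constant.

*Proof:* Divide the plane into square cells of side $1/2$, and choose a leader in each nonempty cell. Nodes in one cell are adjacent. Hence the links with an end in a given cell interfere pairwise, and carry total rate at most 1 in an admissible routing.

For every two cells joined by a link, choose one such link and extend it to a route of at most three links between the leaders. Draw these routes with straight segments. Their union is a plane graph, whose vertices are the leaders, the segment ends and the crossing points. Attach a source leaf and a destination leaf to each leader. This is $\Pi$. A session's terminals are the source leaf of its source's cell and the destination leaf of its destination's cell. Any disk of constant radius meets $O(1)$ segments, and hence $O(1)$ edges of $\Pi$.

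For (i), replace each link between different cells by the route between their leaders, drop the links inside cells, and add the two leaf edges. An edge of $\Pi$ is used only on behalf of links in $O(1)$ nearby cells.

For (ii), assign each vertex on a segment to a network node within distance $1/2$, assigning leaders to themselves. If the vertex lies on segment $uv$, its node equals or is adjacent to $u$ or $v$. Each non-leaf edge can therefore be replaced by at most three nearby links. Replace a leaf edge by the link, if one is needed, between the session's endpoint and its leader. Every interference set lies in a disk of radius $O(h)$, so the left side of (1) is $O(1)$.

In both directions, we finish by shortcutting walks to simple paths. ■

(Step 7) **Combining the classes.** Take the routing of Fact 1, and let $Y_j$ be its throughput in class $j$. Next-fit bin packing divides the classes into at most $2\sigma+1$ sets, in each of which the numbers $1/K_j$ sum to at most 1. One of these sets, $I$, satisfies

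$$\sum_{j\in I}Y_j=\Omega\bigl(OPT/(1+\sigma)\bigr).$$

Map the routing to $\Pi$, and scale it by a constant so that the class loads satisfy $\sum_jx^{(j)}_e\le1$.

For each $j\in I$, form a separate instance. Replace each edge $e$ by $u_e=\lceil K_jx_e^{(j)}\rceil$ parallel copies, and each class-$j$ session by $K_j$ copies. Multiply the class-$j$ flow by $K_j$ and spread it evenly over the copies. Polynomially many paths suffice for this: a path draws one uniform $\xi\in(0,1]$ and uses copy $\lceil\xi u_e\rceil$ of each of its edges. The result is a fractional solution of value $\Omega(K_jY_j)$ whose paths have $O(\Delta_j)$ edges.

Theorem 4, with unit lengths, returns $\Omega(K_jY_j)$ paths with $O(\Delta_j)$ edges each. Give each of them weight $1/K_j$. Over all classes in $I$, the load on an edge $e$ of $\Pi$ is at most

$$\sum_{j\in I}\frac{2\lceil K_jx^{(j)}_e\rceil}{K_j}\le2\sum_{j\in I}x_e^{(j)}+2\sum_{j\in I}\frac1{K_j}\le4 .$$

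Lemma 6(ii) completes the proof of Theorem 3. ■

*Corollary 2:* Let $2\le\beta\le\Delta_m$, and let $K$ be an integer with $1\le K\le\log_\beta\Delta_m$. Every unit-disk instance has an admissible routing with $O(\beta\Delta(c))$ hops and rate $\Omega(1/K)$ per flow, and with throughput $\Omega(K/\log_\beta\Delta_m)\cdot OPT$. This share is optimal in the worst case, up to a constant, when $\log\beta\ge\sqrt{\log\Delta_m\log\log\Delta_m}$.

*Proof:* Round the targets up to powers of $\beta$, which cannot decrease $OPT$, and apply Theorem 3. For optimality, apply Theorem 1 with $g$ a small constant times $\log_\beta\Delta_m$. The assumption on $\beta$ gives $g\log g=O(\log\beta)$, so the targets of that instance are at most $\Delta_m$. ■

For example, take $\beta=2$ and $K=\Theta(\log\log\Delta_m)$. We get the throughput guarantee of [1], while the reciprocal of the flow rate drops from $O(\log\Delta_m/\log\log\Delta_m)$ to $O(\log\log\Delta_m)$.

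## VII. The Throughput-Delay Trade-off of Random Access

*Corollary 3:* Consider admissible routings in unit-disk networks under the scheduler of Section III-C, and let $1\le K\le g$ be integers.

(i) With $g$ classes, an $(\Omega(K/g),O(K))$-approximation can be computed in expected polynomial time.

(ii) For $g\ge2$, there is an instance with $g$ classes and $\log\Delta_m=O(g^2\log g)$ in which average delays of at most $K\Delta(c)$ force throughput $O(K/g)\cdot OPT$.

(iii) Any $(\beta_1,\beta_2)$ guarantee that holds for all instances with targets at most $\Delta_m$ has $\beta_2/\beta_1=\Omega(\sqrt{\log\Delta_m/\log\log\Delta_m})$. A ratio of $O(\log\Delta_m)$ is achievable.

*Proof:* Part (i) follows from Theorems 2 and 3 with every $K_j=K$.

For (ii), use Theorem 1 with $\beta$ and every $K_j$ equal to $CK$, for a large constant $C$. A session's delay is the rate-weighted average of the delays of its flows. So flows with delay at most $2K\Delta(c)$ carry at least half of the throughput. By Theorem 2, these flows satisfy $|f|/\lambda(f)=O(K\Delta(c))$. This gives $|f|=O(K\Delta(c))$ and, by Theorem 1(i), $\lambda(f)=\Omega(1/K)$. The hidden constants do not depend on $C$, so Theorem 1(ii) applies to these flows once $C$ is large enough.

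For the lower bound in (iii), choose $g=\Theta(\sqrt{\log\Delta_m/\log\log\Delta_m})$ so that the instances of (ii) have targets at most $\Delta_m$. If $\beta_2>g$, there is nothing to prove. Otherwise apply (ii) with $K=\lceil\beta_2\rceil$. For the upper bound, round the targets up to powers of 2 and apply (i). ■

## VIII. Conclusion and Open Problems

In unit-disk networks, the worst-case cost of short paths at high rates is $\Theta(1+\sum_j1/K_j)$. It is constant for a single delay target, and at constant rates it grows linearly with the number of targets.

Our bounds are tight in the number of classes. They are not tight in $\Delta_m$ when the stretch is small: at constant stretch and rate, the loss lies between $\Omega(\sqrt{\log\Delta_m/\log\log\Delta_m})$ and $O(\log\Delta_m)$. We also leave open whether Theorem 4 holds with stretch arbitrarily close to 1, and whether the gap of Corollary 1 is matched by hardness of approximation.
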